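# Sharp logarithmic rates for Morozov's principle in data assimilation for the heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the accuracy of the Morozov solution introduced by Bourgeois and Dardé for the data assimilation problem for the heat equation. The equation holds in $\Omega\times(0,T)$, where $\Omega$ is a bounded $C^2$ domain. The solution is measured on an interior subdomain with noise of amplitude $\delta$, and neither initial nor boundary values are known. Let $L=\log(1/\delta)$. For solutions bounded in $L^2(0,T;H^1(\Omega))$, the worst-case error in $L^2(\Omega\times(a,b))$ has exact order $L^{-1}$ if $0<a<b<T$, exact order $L^{-3/4}$ if $0=a<b<T$, and exact order $L^{-1/2}$ if $b=T$. No reconstruction method achieves a better order. We also consider an individual solution in $C^1([0,T];H^2(\Omega))$ whose normal derivative at time $T$ is not identically zero. For noise of fixed shape, the error of the Morozov solution then has exact order $L^{-3/4}$ in $L^2(0,T;H^1(\Omega))$ and $L^{-5/4}$ in $L^2(\Omega\times(0,T))$.

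## 1 Introduction

We are interested in the following inverse problem: recover a solution $u$ of $\partial_tu-\Delta u=0$ in $\Omega\times(0,T)$ from noisy values of $u$ in $\omega\times(0,T)$, where $\omega\Subset\Omega$. The initial state and the boundary values are unknown. In [2], Bourgeois and Dardé regularize this problem by a mixed formulation, which amounts to a Tikhonov regularization for an operator without dense range. They extend Morozov's principle to such operators. Their results imply that the Morozov solution $u^\delta$ tends to $u$ in $V=L^2(0,T;H^1(\Omega))$ when the noise amplitude $\delta$ tends to $0$. This convergence holds on the whole cylinder, up to the initial time, the final time and the lateral boundary. It comes without a rate, and we ask which rates can be added to it. Throughout the paper $\Omega$ is bounded and of class $C^2$, and $L=\log(1/\delta)$.

Our first objective is to find the worst-case error in $L^2(\Omega\times I)$, for $I=(a,b)\subset(0,T)$, when $u$ ranges over the unit ball of $V$. We prove that it has exact order $L^{-\gamma(I)}$, where

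$$\gamma(I)=\begin{cases}1&\text{if } 0<a<b<T,\\ 3/4&\text{if } 0=a<b<T,\\ 1/2&\text{if } 0\le a<b=T.\end{cases}\tag{1}$$

The lower bound applies to every reconstruction method. The loss at the final time has a simple cause: heat injected at the boundary during the last $c/L$ units of time is not detected in $\omega$. The exponent $3/4$ is less expected, since what happens near $t=0$ has the whole time interval to reach $\omega$. It is due to solutions which concentrate at the corner $\partial\Omega\times\{0\}$.

Our second objective is to find the rate in $V$ for an individual smooth solution. If $u\in C^1([0,T];H^2(\Omega))$, we show that $\|u^\delta-u\|_V=O(L^{-3/4})$. This order is exact as soon as $\partial_\nu u(\cdot,T)\not\equiv0$ and the noise has a fixed shape. Further smoothness therefore brings no improvement, even for the stationary solution $u(x,t)=x_1$. This second occurrence of $3/4$ is caused by the final time and is unrelated to the first one.

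Conditional stability for this problem has been studied by several authors. Hölder estimates on compact subsets of the cylinder can be found in [4], and local estimates with a known initial state in [3]. The closest results concern the whole cylinder and lateral Cauchy data, for solutions more regular than those of $V$. Bourgeois [1] obtains a logarithmic estimate in $C^2$ domains, which is optimal up to the exponent of the logarithm. Choulli and Yamamoto [6] treat Lipschitz domains and variable coefficients, with an iterated logarithm. For the Laplace equation, logarithmic estimates up to the boundary were obtained from Carleman inequalities by Phung [16]. Our contribution is to identify the exponents for interior data, with matching upper and lower bounds. To our knowledge, neither the exponent $3/4$ at the initial time nor the exact order of the Morozov solution was known. We do not treat the Lipschitz domains allowed in [2].

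The proof of the upper bounds starts from the Carleman estimate of Fursikov and Imanuvilov [10]. We then test the equation against explicit solutions of the backward heat equation, in the spirit of Carleman functions [13], localized by the Appell transform [17]. The estimate near $t=0$ is a quantitative relative of backward uniqueness in a half-space without boundary conditions [8, 15]. Holomorphic functions in sectors and Gaussian weights have been combined for other questions on the heat equation in [7, 14]. The passage from a stability or variational inequality to a convergence rate is classical [5, 12].

The paper is arranged as follows. Section 2 recalls the Morozov solution and gives some preliminary lemmas. The stability estimates are proved in section 3, and the solutions which show their optimality are built in section 4. Section 5 contains the two results on Morozov's principle, Theorems 5.1 and 5.2. The Carleman estimate that we use is stated in an appendix.

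## 2 The Morozov solution for the heat equation

### 2.1 The mixed formulation and Morozov's principle

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected open set of class $C^2$, let $\omega\Subset\Omega$ be open and non-empty, and let $T>0$. We set

$$Q=\Omega\times(0,T),\quad q=\omega\times(0,T),\quad \Sigma=\partial\Omega\times(0,T),\quad \rho(x)=\operatorname{dist}(x,\partial\Omega).$$

A solution of the heat equation is called *caloric*. The letters $c$ and $C$ denote positive constants which may change from line to line. Unless otherwise stated, they depend only on $\Omega$, $\omega$, $T$ and on the interval $I$ when there is one.

As in [2, section 4.3], let $V=L^2(0,T;H^1(\Omega))$, let $M=H^1_0(Q)$ be normed by the space-time gradient, and let $H=M\times L^2(q)$. The operators $B:V\to M$ and $A:V\to H$ are defined by

$$(Bv,\mu)_M=\int_Q(-v\,\partial_t\mu+\nabla v\cdot\nabla\mu)\,dxdt\quad\forall\mu\in M,\qquad Av=(Bv,v|_q).$$

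Thus $Bv=0$ if and only if $v$ is caloric, and $A$ is injective by unique continuation.

Let $u\in V$ be caloric, let $f=u|_q$, and let $f^\delta$ satisfy $\|f^\delta-f\|_{L^2(q)}\le\delta$. We set $g^\delta=(0,f^\delta)$. The *Morozov solution* $u^\delta$ is the element of least norm in the closed convex set

$$\mathcal K^\delta=\{v\in V,\ \|Av-g^\delta\|_H\le\delta\},$$

which contains $u$. Suppose that

$$\operatorname{dist}(g^\delta,\operatorname{Range}A)<\delta<\|g^\delta\|_H.\tag{2}$$

By [2, Theorems 2.1, 2.3 and 2.5], $u^\delta$ is then the minimizer of $\|Av-g^\delta\|_H^2+\varepsilon\|v\|_V^2$ for the unique $\varepsilon=\varepsilon(\delta)>0$ at which the residual equals $\delta$. In other words,

$$\|Au^\delta-g^\delta\|_H=\delta,\qquad \varepsilon(\delta)\,(u^\delta,v)_V=(g^\delta-Au^\delta,Av)_H\quad\forall v\in V.\tag{3}$$

**Lemma 2.1.** *The error $v^\delta=u^\delta-u$ satisfies*

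$$\|Av^\delta\|_H\le2\delta,\qquad\|v^\delta\|_V^2\le-(u,v^\delta)_V.\tag{4}$$

*Assume in addition that $f^\delta=f+\delta f_1$, with $\|f_1\|_{L^2(q)}\le1$ and $0<\delta<\|f\|_{L^2(q)}/2$. Then (2) holds and $\varepsilon(\delta)\ge c\,\delta^2$, where $c$ may depend on $u$ and $f_1$ but not on $\delta$.*

*Proof.* Both $u$ and $u^\delta$ belong to $\mathcal K^\delta$, which gives the first inequality. Since $u^\delta$ is the projection of $0$ on $\mathcal K^\delta$, we have $(u^\delta,u-u^\delta)_V\ge0$, which is the second one.

There exists $v_0\in V$ such that $\theta:=\|Av_0-(0,f_1)\|_H<1$. Indeed, if $f_1=0$ we take $v_0=0$. Otherwise we take a small positive multiple of a function $v_1\in C_c^\infty(q)$ such that $(v_1,f_1)_{L^2(q)}>0$.

The function $\tilde u=u+\delta v_0$ satisfies $\|A\tilde u-g^\delta\|_H=\theta\delta$. As $\|f^\delta\|_{L^2(q)}>\delta$, this proves (2). Comparing the values of the Tikhonov functional at $u^\delta$ and $\tilde u$, we get $\delta^2\le\theta^2\delta^2+\varepsilon(\delta)\|\tilde u\|_V^2$, and $\|\tilde u\|_V$ is bounded independently of $\delta$. $\square$

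### 2.2 Functions with a small residual

The error $v^\delta$ is not caloric, and its residual is only controlled in $H^{-1}(Q)$. The next lemma deals with this difficulty.

**Lemma 2.2.** *Let $v\in V$. There exists a caloric function $z\in L^2(Q)$ such that*

$$\|v-z\|_{L^2(Q)}\le C\|Bv\|_M.\tag{5}$$

*Moreover, for $0<h<T$ and $0<\ell\le1$,*

$$\|v(\cdot,\cdot+h)-v\|_{L^2(\Omega\times(0,T-h))}\le C\Big(\ell+\frac h\ell\Big)\|v\|_V+\frac C\ell\|Bv\|_M.\tag{6}$$

*Proof.* Let $\lambda=Bv$, extended by zero, and let $F=-(\partial_t^2+\Delta)\lambda$. Then $(\partial_t-\Delta)v=F$ in $Q$. The distribution $F$ is supported in $\overline Q$, and $\|e^{-t}F\|_{H^{-1}(\mathbb R^{d+1})}\le C\|\lambda\|_M$. Since

$$|i\tau+|\xi|^2+1|^2\ge1+\tau^2+|\xi|^2,$$

the function $w=e^t(\partial_t-\Delta+1)^{-1}(e^{-t}F)$ satisfies $\|w\|_{L^2(Q)}\le C\|\lambda\|_M$. It solves $(\partial_t-\Delta)w=F$, so (5) holds with $z=v-w$.

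The equation for $v$ also reads $\partial_t(v+\partial_t\lambda)=\Delta(v-\lambda)$. The increment in (6) is therefore bounded in $L^2(0,T-h;H^{-1}(\Omega))$ by $Ch\|v\|_V+C\|\lambda\|_M$. It remains to apply the inequality

$$\|w\|_{L^2(\Omega)}\le C\ell\|w\|_{H^1(\Omega)}+C\ell^{-1}\|w\|_{H^{-1}(\Omega)},$$

whose proof we recall. Choose a finite partition of unity $(\chi_j)$ on $\overline\Omega$ and functions $\zeta_j\in C_c^\infty(\mathbb R^d)$ of integral one, such that $x+\ell y\in\Omega$ whenever $x\in\Omega\cap\operatorname{supp}\chi_j$, $y\in\operatorname{supp}\zeta_j$ and $0\le\ell\le1$. The function

$$w_\ell(x)=\sum_j\chi_j(x)\int w(x+\ell y)\zeta_j(y)\,dy$$

satisfies $\|w-w_\ell\|_{L^2}\le C\ell\|\nabla w\|_{L^2}$. Writing $w$ as the divergence of an $L^2$ field and integrating by parts in $y$, we get $\|w_\ell\|_{L^2}\le C\ell^{-1}\|w\|_{H^{-1}}$. $\square$

## 3 Stability estimates up to the initial and final times

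### 3.1 Decay away from the lateral boundary

We first apply the Carleman estimate on time intervals of length $1/s$, where $s$ is a large parameter. The factor $s^2$ below will be harmless.

**Lemma 3.1.** *For $s$ large enough and for every caloric function $z\in L^2(Q)$,*

$$\|e^{s\rho}z\|_{L^2(\Omega\times(1/s,T-1/s))}\le Cs^2\|z\|_{L^2(Q)}+e^{Cs}\|z\|_{L^2(q)}.\tag{7}$$

*Proof.* The function $z$ is smooth in $Q$. Let $\varphi$, $\varphi_0$ and $C_*$ be as in Theorem A.1. We have $c\rho\le\varphi\le C\rho$, so we may fix $\Lambda\ge8C_*$ such that $\Lambda\varphi\ge\rho$.

Let $t_0\in[1/s,T-1/s]$. We use Theorem A.1 on the interval $|t-t_0|<1/(2s)$, with $\varsigma=\Lambda/(4s)$. Then

$$\Theta(t)=\frac{\Lambda s}{1-4s^2(t-t_0)^2}\ge\Lambda s.$$

We take $y=\chi z$, where $\chi$ is smooth, $0\le\chi\le1$, $\chi=0$ for $\rho\le1/s$, $\chi=1$ for $\rho\ge2/s$, and $|\nabla^j\chi|\le Cs^j$ for $j=1,2$.

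The function $(\partial_t-\Delta)y=-2\nabla\chi\cdot\nabla z-z\Delta\chi$ is supported in $\{1/s\le\rho\le2/s\}$. On that set $e^{-2\Theta(\varphi_0-\varphi)}\le Ce^{-2\Lambda s\varphi_0}$. By Caccioppoli's inequality, the $L^2$ norm of $(\partial_t-\Delta)y$ over our time interval is at most $Cs^2\|z\|_{L^2(Q)}$.

In the observation term, $\Theta^3e^{-2\Theta(\varphi_0-\varphi)}\le C$. Lastly, $\Theta\le\Lambda s+8\Lambda$ when $|t-t_0|\le s^{-3/2}$ and $s\ge8$. We obtain

$$s^3\int_{|t-t_0|\le s^{-3/2}}\int_\Omega e^{2s\rho}\chi^2z^2\,dxdt\le Cs^4\|z\|_{L^2(Q)}^2+Ce^{2\Lambda s\varphi_0}\|z\|^2_{L^2(q)}.$$

We sum over $O(s^{3/2})$ values of $t_0$. Since $e^{s\rho}\le e^2$ where $\chi\neq1$, the result follows. $\square$

### 3.2 Two solutions of the backward heat equation

We write $x=(x_1,x')$ and fix $N=2d+6$. Two cases will be handled together, indexed by $\sigma\in\{0,1/2\}$. The case $\sigma=0$ serves for intermediate times and the case $\sigma=1/2$ for the initial time. We set $J_0=\mathbb R$ and $J_{1/2}=[0,+\infty)$.

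**Lemma 3.2.** *For $\sigma\in\{0,1/2\}$, there exists a smooth complex-valued solution of $\partial_t\Phi+\Delta\Phi=0$ in $\mathbb R^d\times\mathbb R$ such that, for $x_1\ge0$ and $t\in J_\sigma$,*

$$|\Phi|+|\nabla\Phi|\le C(1+|x'|+|t|)^{-N}\exp\big(Cx_1(1+|t|)^\sigma-\sigma|t|\big).\tag{8}$$

*Set $\Phi_0=0$ if $\sigma=0$ and $\Phi_0=\Phi(\cdot,0)$ if $\sigma=1/2$. Then $|\Phi_0(x)|\le C(1+|x|)^{-N}$ and, for all $y_1\ge0$,*

$$\int_{J_\sigma}\int_{\mathbb R^{d-1}}\partial_1\Phi(y_1,x',t)\,dx'dt+\int_{\{x_1>y_1\}}\Phi_0\,dx=1.\tag{9}$$

*Proof.* Let us first consider $\sigma=0$. We choose $\psi\in C_c^\infty(\mathbb R^{d-1}\times\mathbb R)$ with $\psi(0,0)=1$ and set

$$\Phi(x,t)=\frac1{(2\pi)^d}\int\psi(\xi,\tau)\,e^{i\xi\cdot x'+i\tau t}\,\frac{\sinh(kx_1)}k\,d\xi d\tau,\qquad k^2=|\xi|^2-i\tau.$$

This function solves the equation. The functions $\sinh(kx_1)/k$ and $\cosh(kx_1)$ are entire in $k^2$, and their derivatives of order at most $N$ in $(\xi,\tau)$ are bounded by $Ce^{Cx_1}$ on the support of $\psi$. Integrations by parts give (8), and Fourier inversion gives (9).

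Let us now consider $\sigma=1/2$. We start with one space variable. For $n=3N+2$, the function

$$F(k)=(1+k)^{-n}\exp\big(-k(4-k^2)^{3/2}\big),$$

defined with the principal branch, is holomorphic in $\{\operatorname{Re}k>-1\}\setminus[2,+\infty)$. For $\operatorname{Im}k>0$ and $|k|\ge4$ we have $(4-k^2)^{1/2}=-ik(1-4/k^2)^{1/2}$, hence

$$k(4-k^2)^{3/2}=i(k^4-6k^2)+O(1).$$

We write $k=\alpha+i\beta$ and $m=3-\operatorname{Re}k^2=3-\alpha^2+\beta^2$. The real part of $i(k^4-6k^2)$ equals $4\alpha\beta m$. Since $F(\bar k)=\overline{F(k)}$, we get, for $\alpha\ge0$ and $k\notin[2,+\infty)$,

$$|e^{kx_1-k^2t}F(k)|\le C(1+|k|)^{-n}\exp\big(\alpha x_1-3t+m\,(t-4\alpha|\beta|)\big).\tag{10}$$

In particular $|F(1+i\beta)|\le Ce^{-4|\beta|^3}$. The formula

$$\phi(x_1,t)=\frac1{2\pi i}\int_{\operatorname{Re}k=1}e^{kx_1-k^2t}F(k)\,dk$$

thus defines a smooth solution of $\partial_t\phi+\partial_1^2\phi=0$ in $\mathbb R^2$.

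For $t\ge0$, the bound (10) allows us to move the line of integration to the curve

$$\Gamma_t=\Big\{\alpha+i\beta,\ \alpha=\sqrt{3+\min(\beta^2,t/4)}\Big\},$$

which crosses the real axis at $\sqrt3<2$. On this curve, $m=0$ when $\beta^2\le t/4$. When $\beta^2\ge t/4$, we have $m\ge0$ and $4\alpha|\beta|\ge t$. The last term in the exponent of (10) is therefore non-positive on $\Gamma_t$, and

$$|\phi|+|\partial_1\phi|\le C\exp\big(x_1\sqrt{3+t/4}-3t\big),\qquad x_1\ge0,\ t\ge0.\tag{11}$$

For $t=0$ we may instead move the line to the imaginary axis. Hence $\phi(\cdot,0)$ is the inverse Fourier transform of

$$F(i\beta)=(1+i\beta)^{-n}\exp\big(-i\beta(4+\beta^2)^{3/2}\big).$$

The derivative of order $j$ of this function is $O(|\beta|^{3j-n})$ at infinity, so it is integrable for $j\le N$. It follows that

$$|\phi(x_1,0)|\le C(1+|x_1|)^{-N},\qquad\int_{\mathbb R}\phi(x_1,0)\,dx_1=F(0)=1.\tag{12}$$

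Next, for $\tau>0$,

$$\int_0^\tau\partial_1\phi(y_1,t)\,dt=\frac1{2\pi i}\int_{\operatorname{Re}k=1}e^{ky_1}\big(1-e^{-k^2\tau}\big)F(k)\,\frac{dk}k.$$

The contribution of $e^{-k^2\tau}$ tends to $0$ as $\tau\to+\infty$, as we see by moving the line to $\Gamma_\tau$. Since $e^{ky_1}/k=\int_{-\infty}^{y_1}e^{kx_1}dx_1$ for $\operatorname{Re}k=1$, we conclude that

$$\int_0^{+\infty}\partial_1\phi(y_1,t)\,dt=\int_{-\infty}^{y_1}\phi(x_1,0)\,dx_1.\tag{13}$$

It remains to add the tangential variables. Let $\psi\in C_c^\infty(\mathbb R^{d-1})$ be supported in the unit ball, with $\psi(0)=1$, and let

$$W(x',t)=\frac1{(2\pi)^{d-1}}\int\psi(\xi)\,e^{i\xi\cdot x'+|\xi|^2t}\,d\xi.$$

This solution of the backward heat equation has integral one in $x'$. For $t\ge0$ it satisfies $|W|+|\nabla W|\le C(1+|x'|)^{-N}(1+t)^Ne^t$. By (11), (12) and (13), the product $\Phi=\phi\,W$ has all the required properties. $\square$

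### 3.3 An approximate mean value formula

We now transfer these solutions from a half-space to a ball. For $R>0$, let

$$D_R=\{x\in\mathbb R^d,\ |x-Re_1|<R\},\qquad\rho_R(x)=R-|x-Re_1|.$$

Given $r\in(0,1]$ and $\eta>0$, we associate with $s$ three numbers $K$, $S$ and $R$ by

$$S=K^2/s,\qquad KS^\sigma=\eta s,\qquad R=rK.\tag{14}$$

Explicitly, $K=\eta s$ and $S=\eta^2s$ if $\sigma=0$, while $K=\eta^{1/2}s^{3/4}$ and $S=\eta s^{1/2}$ if $\sigma=1/2$. We denote $\mathcal C_s=D_R\times(J_\sigma\cap[-S,S])$.

**Lemma 3.3.** *Let $r\in(0,1]$ and $\sigma\in\{0,1/2\}$. There exist $\eta>0$ and $C$ with the following property. For $s$ large enough, there is a complex measure $\mu_s$, compactly supported in $\mathcal C_s$, such that*

$$\int d\mu_s=1,\qquad\int(1+|x|+|t|)\,d|\mu_s|\le C,\tag{15}$$

*and such that every smooth caloric function $Z$ on $\mathcal C_s$ satisfies*

$$\Big|\int Z\,d\mu_s\Big|\le CS^{-N}\sum_{t\in\{-S,S\}\cap J_\sigma}\int_{D_R}e^{s\rho_R(x)/K}|Z(x,t)|\,dx.\tag{16}$$

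*Proof.* For $|t|\le S$, let $\kappa(t)=(1-t/(2S))^{-1}\in[2/3,2]$. We introduce the Appell transform

$$\Phi^S(x,t)=\kappa^{d/2}\exp\Big(-\frac{\kappa|x|^2}{8S}\Big)\Phi(\kappa x,\kappa t).$$

Using $\kappa'=\kappa^2/(2S)$ and $(\kappa t)'=\kappa^2$, one checks that $\partial_t\Phi^S+\Delta\Phi^S=0$. For $S\ge1$, the bound (8) gives, on $\mathcal C_s$,

$$|\Phi^S|+|\nabla\Phi^S|\le C(1+|x'|+|t|)^{-N}\exp\Big(C_1x_1(1+|t|)^\sigma-\frac{2\sigma|t|}3-\frac{|x|^2}{16S}\Big),$$

where $C_1\ge1$ does not depend on $\eta$. We choose $\eta=r/(32C_1)$.

For $x\in D_R$ we have $2Rx_1-|x|^2=R^2-|x-Re_1|^2\le2R\rho_R(x)$, that is

$$x_1\le\rho_R(x)+\frac{|x|^2}{2R}.\tag{17}$$

Moreover $(1+|t|)^\sigma\le2S^\sigma$, and (14) yields $S^{1+\sigma}=\eta R/r=R/(32C_1)$. Therefore

$$|\Phi^S|+|\nabla\Phi^S|\le C(1+|x'|+|t|)^{-N}\exp\Big(C_1\rho_R(x)(1+|t|)^\sigma-\frac{2\sigma|t|}3-\frac{|x|^2}{32S}\Big).\tag{18}$$

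We draw two consequences of (18). Firstly, since $2C_1S^\sigma=2C_1\eta s/K\le s/K$,

$$|\Phi^S(x,t)|\le CS^{-N}e^{s\rho_R(x)/K},\qquad x\in D_R,\ t\in\{-S,S\}\cap J_\sigma.\tag{19}$$

Secondly, suppose that $\rho_R(x)\le2$. The sum of the first two terms in the exponent of (18) is then bounded from above. Since $S\le R$, inequality (17) gives $|x|^2/(32S)\ge(x_1-2)/16$. Hence

$$|\Phi^S|+|\nabla\Phi^S|\le C(1+|x|+|t|)^{-N}\qquad\text{on }\mathcal C_s\cap\{\rho_R\le2\}.\tag{20}$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,+\infty)$. We set $\chi_R=\chi\circ\rho_R$ and

$$\Psi=(\partial_t+\Delta)(\chi_R\Phi^S)=2\nabla\chi_R\cdot\nabla\Phi^S+\Phi^S\Delta\chi_R.$$

Let $\tilde\mu_s$ be the measure $\Psi\,dxdt$ on $\mathcal C_s$. When $\sigma=1/2$, we add to it the measure $\chi_R\Phi^S(x,0)\,dx$ carried by $\{t=0\}$. For a caloric function $Z$,

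$$\frac d{dt}\int\chi_R\Phi^SZ\,dx=\int\Psi Z\,dx.$$

Integrating over $J_\sigma\cap[-S,S]$ and using (19), we obtain (16) for $\tilde\mu_s$.

The moment bound in (15) holds for $\tilde\mu_s$. For the part $\Psi\,dxdt$ this follows from (20). For the part carried by $\{t=0\}$ it follows from $|\Phi^S(x,0)|\le|\Phi_0(x)|$.

When $s\to+\infty$, we have $\rho_R\to x_1$ and $\Phi^S\to\Phi$ locally uniformly, together with their derivatives. By dominated convergence, the total mass of $\tilde\mu_s$ tends to

$$\int_{J_\sigma}\int_{\mathbb R^d}\big(2\chi'(x_1)\partial_1\Phi+\chi''(x_1)\Phi\big)\,dxdt+\int_{\mathbb R^d}\chi(x_1)\Phi_0\,dx.$$

After an integration by parts in $x_1$, this is the integral of the left-hand side of (9) against $\chi'(y_1)\,dy_1$, so it equals $1$. We obtain $\mu_s$ by dividing $\tilde\mu_s$ by its total mass. $\square$

### 3.4 The three estimates

**Theorem 3.1.** *There exist $C$ and $s_0$ such that, for all $s\ge s_0$ and all $v\in V$,*

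$$\|v\|_{L^2(\Omega\times(2/s,T-2/s))}\le Cs^{-1}\|v\|_V+e^{Cs}\|Av\|_H,\tag{21}$$

$$\|v\|_{L^2(\Omega\times(0,T-2/s))}\le Cs^{-3/4}\|v\|_V+e^{Cs}\|Av\|_H,\tag{22}$$

$$\|v\|_{L^2(Q)}\le Cs^{-1/2}\|v\|_V+e^{Cs}\|Av\|_H.\tag{23}$$

*Proof.* We first attach to each point of $\Omega$ a ball of fixed radius. Near $\partial\Omega$ the signed distance is of class $C^2$. We cover $\partial\Omega$ by finitely many small balls, on each of which its gradient is the first column of an orthogonal matrix $O_j(y)$ which is a Lipschitz function of $y$. Let $U_j$ be the intersections of these balls with $\Omega$. We cover the rest of $\Omega$ by an open set $U_0\Subset\Omega$, on which $O_0$ is the identity.

For $r$ small, $j\ge1$ and $y\in U_j$, we have $\rho(y+r\nabla\rho(y))=\rho(y)+r$. We may thus fix $r\in(0,1]$ such that

$$y+O_j(y)\overline{D_r}\subset\Omega\qquad\text{for all } j\ge0\text{ and }y\in U_j.$$

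Reducing $r$, we may also assume that $y\mapsto O_j(y)\xi$ is $\frac12$-Lipschitz for all $\xi\in\overline{D_r}$. A change of variables then gives the first of the inequalities

$$\|w(\cdot+O_j\xi)\|_{L^2(U_j)}\le C\|w\|_{L^2(\Omega)},\qquad\|w(\cdot+O_j\xi)-w\|_{L^2(U_j)}\le C|\xi|\,\|\nabla w\|_{L^2(\Omega)}.\tag{24}$$

The second follows from the first by integration along the segment $[0,\xi]\subset\overline{D_r}$.

Let $I_s=(2/s,T-2/s)$ if $\sigma=0$ and $I_s=(0,T-2/s)$ if $\sigma=1/2$. Let $z$ be given by Lemma 2.2, and let $K$, $S$, $R$ and $\mu_s$ be as in Lemma 3.3. For $(y,t_0)\in U_j\times I_s$, the function

$$Z_{y,t_0}(x,t)=z\Big(y+\frac{O_j(y)x}K,\ t_0+\frac t{K^2}\Big)$$

is smooth and caloric on $\mathcal C_s$, because $S/K^2=1/s$. Since $\mu_s$ has mass one,

$$z(y,t_0)=\int\big(z(y,t_0)-Z_{y,t_0}\big)\,d\mu_s+\int Z_{y,t_0}\,d\mu_s.\tag{25}$$

We estimate both terms in $L^2(U_j\times I_s)$, with respect to $(y,t_0)$, by Minkowski's inequality.

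For the first term, we fix $(x,t)\in\mathcal C_s$. We replace $z$ by $v$ with the help of (5) and (24). We bound the space increment by (24), and the time increment by (6) with $h=|t|/K^2$ and $\ell=1/K$. This gives

$$\|z(y,t_0)-Z_{y,t_0}(x,t)\|_{L^2(U_j\times I_s)}\le\frac CK(1+|x|+|t|)\|v\|_V+CK\|Bv\|_M.$$

By (15), the norm of the first term of (25) is at most $CK^{-1}\|v\|_V+CK\|Bv\|_M$.

For the second term we use (16). The times $t_0\pm1/s$ which occur there belong to $(1/s,T-1/s)$. Moreover $\rho_R(x)/K\le\rho(y+O_j(y)x/K)$, since the ball attached to $y$ lies in $\Omega$. By (24), the norm of the second term is at most

$$CS^{-N}R^d\,\|e^{s\rho}z\|_{L^2(\Omega\times(1/s,T-1/s))}.$$

We have $S^{-N}R^d\le Cs^{d-N/2}=Cs^{-3}$. By (7) and (5), this norm is bounded by $Cs^{-1}\|v\|_V+e^{Cs}\|Av\|_H$.

Summing over $j$ and using (5) once more, we arrive at

$$\|v\|_{L^2(\Omega\times I_s)}\le CK^{-1}\|v\|_V+e^{Cs}\|Av\|_H.$$

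This is (21) for $\sigma=0$ and (22) for $\sigma=1/2$.

Lastly, we compare $v$ on $(T-2/s,T)$ with $v$ on $(T-4/s,T-2/s)$ by (6), with $h=2/s$ and $\ell=s^{-1/2}$. Together with (22), this gives (23). $\square$

## 4 Some almost invisible solutions

### 4.1 A family of solutions in the quarter plane

The exponential $e^{-kx+k^2t}$ is caloric. It is bounded in the quarter plane $\{x\ge0,\ t\ge0\}$ when $\pi/4\le\arg k\le\pi/2$. We superpose such exponentials along a contour which can be moved inside this sector. One position of the contour bounds the energy of the solution, and another shows that it is very small far from $x=0$.

**Lemma 4.1.** *There exist $c_1>0$ and, for $S$ large enough, smooth complex-valued solutions $U_S$ of $\partial_tU=\partial_x^2U$ such that, for $x\ge0$ and $t\ge0$,*

$$|U_S|+|\partial_xU_S|\le C(1+x+t)^{-d-1},\qquad|U_S|\le\exp\big(S-c_1S^{1/4}x\big),\tag{26}$$

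*and*

$$\int_0^1\int_0^1x^{(d-1)/2}|U_S|^2\,dxdt\ge c.\tag{27}$$

*The constants do not depend on $S$.*

*Proof.* For $\operatorname{Re}\zeta>0$ we define, with the principal branch,

$$k(\zeta)=\frac{e^{3i\pi/8}}{\zeta^{-1/4}+S^{-1/4}}.$$

Let $n=d+4$ and let $\Gamma$ be the segment $\{\operatorname{Re}\zeta=1,\ |\zeta|\le S\}$, oriented upwards. The function

$$U_S(x,t)=\frac1{2\pi i}\int_\Gamma\zeta^{-n}\exp\big(\zeta-k(\zeta)x+k(\zeta)^2t\big)\,d\zeta$$

is smooth and caloric.

Let $\vartheta=\arg\zeta\in(-\pi/2,\pi/2)$. The argument of $\zeta^{-1/4}+S^{-1/4}$ lies between $0$ and $-\vartheta/4$. For $1\le|\zeta|\le S$ we therefore have

$$\tfrac12|\zeta|^{1/4}\le|k|\le|\zeta|^{1/4},\qquad\arg k=\frac{3\pi}8+\psi,\qquad|\psi|\le\frac{|\vartheta|}4.$$

In these terms,

$$\operatorname{Re}k=|k|\sin\Big(\frac\pi8-\psi\Big),\qquad-\operatorname{Re}k^2=|k|^2\sin\Big(\frac\pi4+2\psi\Big).$$

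On $\Gamma$ we have $\pi/8-|\psi|\ge(\pi/2-|\vartheta|)/4\ge(\cos\vartheta)/4=1/(4|\zeta|)$. Both $\operatorname{Re}k$ and $-\operatorname{Re}k^2$ are thus at least $c/|\zeta|$, so that

$$|e^{-kx+k^2t}|\le e^{-c(x+t)/|\zeta|}\le C|\zeta|^{d+1}(1+x+t)^{-d-1}.$$

Since $|e^\zeta|=e$ on $\Gamma$, the first bound of (26) follows.

By dominated convergence, $U_S$ converges pointwise in the closed quarter plane, as $S\to+\infty$, to a continuous function $U_\infty$. Laplace inversion gives

$$U_\infty(0,0)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=1}\zeta^{-n}e^\zeta\,d\zeta=\frac1{(n-1)!}\neq0.$$

Fatou's lemma yields (27) for $S$ large.

Lastly, we deform $\Gamma$ into the arc $\{|\zeta|=S,\ \operatorname{Re}\zeta\ge1\}$. On this arc $\psi=\vartheta/8$, so $|\psi|\le\pi/16$. Hence $\operatorname{Re}k^2\le0$ and $\operatorname{Re}k\ge c_1S^{1/4}$, with $c_1=\frac12\sin(\pi/16)$. Since $|e^\zeta|\le e^S$, we obtain the second bound of (26). $\square$

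### 4.2 Optimality of the three exponents

**Proposition 4.1.** *Let $I=(a,b)$ with $0\le a<b\le T$, and let $\gamma=\gamma(I)$ be given by (1). For $\delta$ small enough, there exists a real caloric function $w\in V$ such that*

$$\|w\|_V=1,\qquad\|w\|_{L^2(q)}\le\delta,\qquad\|w\|_{L^2(\Omega\times I)}\ge c\,L^{-\gamma}.$$

*Proof.* We take as origin a point of $\overline\Omega$ at maximal distance from some given point. Since $\Omega$ is of class $C^2$, we have $D_{r_1}\subset\Omega\subset D_{r_2}$ after a rotation, for some $r_1,r_2>0$.

Let $p=(d-1)/2$. The section of $\Omega$ at height $x_1>0$ has measure at most $Cx_1^p$, and at least $cx_1^p$ if $x_1\le r_1$. Moreover $\omega\subset\{x_1>a_0\}$ for some $a_0>0$. For a large parameter $K$, we define a caloric function $w_K$ in each of the three cases.

If $\gamma=1$, let $w_K=\exp(-(1+i)Kx_1+2iK^2t)$. Then

$$\|w_K\|_V^2\le CK^{1-p},\qquad\|w_K\|^2_{L^2(\Omega\times I)}\ge cK^{-1-p},$$

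and $|w_K|\le e^{-a_0K}$ on $q$.

If $\gamma=3/4$, let $w_K=U_S(Kx_1,K^2t)$ with $S=(c_1a_0K/2)^{4/3}$. By Lemma 4.1,

$$\|w_K\|_V^2\le CK^{-1-p},\qquad\|w_K\|^2_{L^2(\Omega\times I)}\ge cK^{-3-p}.\tag{28}$$

Since $c_1S^{1/4}Ka_0=2S$, we also have $|w_K|\le e^{-S}$ on $q$.

If $\gamma=1/2$, let $w_K=U(Kx_1,K^2(t-T)+1)$, where $U(x,t)=t^{-1/2}e^{-(x+1)^2/(4t)}$ for $t>0$ and $U=0$ for $t\le0$. For $x\ge0$ and $t\le1$, the function $U$ is smooth and caloric, and $|U|+|\partial_xU|\le Ce^{-x^2/8}$. Hence (28) holds again, and $|w_K|\le Ce^{-a_0^2K^2/8}$ on $q$.

In each case we keep the real or the imaginary part of $w_K$, whichever has the larger norm in $L^2(\Omega\times I)$, and we normalize it in $V$. The normalizing factor is bounded by a power of $K$. For $K$ large, the resulting function satisfies

$$\|w\|_{L^2(\Omega\times I)}\ge c/K,\qquad\|w\|_{L^2(q)}\le\exp(-cK^{1/\gamma}).$$

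It remains to choose $K=(L/c)^\gamma$. $\square$

**Remark 4.1.** *The same sector of opening $\pi/4$ governs Lemmas 3.2 and 4.1. The critical growth of a holomorphic function in such a sector is $\exp(|k|^4)$. Optimizing $|k|^4-|k|x$ produces the power $x^{4/3}$, and $3/4$ is the reciprocal of this exponent.*

## 5 Application to Morozov's principle

### 5.1 The worst-case error

A reconstruction method at noise level $\delta$ is any mapping $\mathcal R:L^2(q)\to L^2(\Omega\times I)$, linear or not. Its worst-case error is

$$\mathcal E_I(\mathcal R,\delta)=\sup\|\mathcal R(f^\delta)-u\|_{L^2(\Omega\times I)},$$

where the supremum is taken over the caloric functions $u$ with $\|u\|_V\le1$ and the data $f^\delta$ with $\|f^\delta-u\|_{L^2(q)}\le\delta$. We denote by $\mathcal M_\delta$ the mapping $f^\delta\mapsto u^\delta$, extended by zero to the data for which $\mathcal K^\delta$ is empty.

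**Theorem 5.1.** *Let $\Omega$ be a bounded $C^2$ domain and let $\omega\Subset\Omega$ be open and non-empty. Let $I=(a,b)$ with $0\le a<b\le T$, and let $\gamma(I)$ be given by (1). For $\delta$ small enough,*

$$c\,L^{-\gamma(I)}\le\inf_{\mathcal R}\mathcal E_I(\mathcal R,\delta)\le\mathcal E_I(\mathcal M_\delta,\delta)\le C\,L^{-\gamma(I)}.$$

*Proof.* By (4), we have $\|v^\delta\|_V\le\|u\|_V\le1$ and $\|Av^\delta\|_H\le2\delta$. For $s$ large, the relevant estimate of Theorem 3.1 gives

$$\|v^\delta\|_{L^2(\Omega\times I)}\le Cs^{-\gamma(I)}+2e^{Cs}\delta.$$

The choice $s=L/(2C)$ proves the upper bound.

For the lower bound, let $w$ be given by Proposition 4.1. Let $u_0$ be a constant function with $\|u_0\|_V=1/2$, and let $u_\pm=u_0\pm w/2$. We choose $f_2\in L^2(q)$ orthogonal to $w|_q$ and such that

$$\|f_2\|_{L^2(q)}^2=\delta^2-\tfrac14\|w\|^2_{L^2(q)}.$$

The datum $f^\delta=u_0|_q+f_2$ is at distance exactly $\delta$ from both $u_+|_q$ and $u_-|_q$. Whatever $\mathcal R$ is, $\mathcal R(f^\delta)$ is at distance at least $\frac12\|w\|_{L^2(\Omega\times I)}$ from $u_+$ or from $u_-$. $\square$

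**Remark 5.1.** *The data used for the lower bound have noise amplitude exactly $\delta$, and they satisfy (2) by Lemma 2.1. They therefore meet the assumptions made on the data in [2]. Note also that $u^\delta$ depends neither on $I$ nor on a bound for $\|u\|_V$, so a single reconstruction attains the three optimal orders.*

### 5.2 The exact order for a smooth solution

We now estimate the error in the norm of $V$. In view of (4), the quantity to control is $(u,v^\delta)_V$. In this subsection the constants may also depend on $u$. We will use the trace inequality

$$\|v\|_{L^2(\Sigma)}\le C\|v\|_{L^2(Q)}^{1/2}\|v\|_V^{1/2},\qquad v\in V,\tag{29}$$

and Green's formula

$$(w,v)_V=\int_Q(w-\Delta w)\,v+\int_\Sigma v\,\partial_\nu w,\qquad w\in L^2(0,T;H^2(\Omega)),\ v\in V.\tag{30}$$

**Lemma 5.1.** *Let $u\in C^1([0,T];H^2(\Omega))$. For $s$ large enough and all $v\in V$,*

$$|(u,v)_V|\le Cs^{-3/4}\|v\|_V+e^{Cs}\|Av\|_H.$$

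*Proof.* The trace mapping $w\mapsto(w,\partial_\nu w)$ from $H^2(\Omega)$ to $H^{3/2}(\partial\Omega)\times H^{1/2}(\partial\Omega)$ has a bounded right inverse [11, Theorem 1.5.1.2]. Hence there exists $\psi\in C^1([0,T];H^2(\Omega)\cap H^1_0(\Omega))$ such that $\partial_\nu\psi=\partial_\nu u$ on $\Sigma$.

Let $\theta\in C_c^\infty(2/s,T-2/s)$ be equal to $1$ on $(3/s,T-3/s)$, with $0\le\theta\le1$ and $|\theta'|\le Cs$. Then $\theta\psi\in M$. Combining (30) with the definition of $(Bv,\theta\psi)_M$, we get

$$(u,v)_V=\int_Q\big(u-\Delta u+\theta\,\partial_t\psi+\theta\Delta\psi\big)v+\int_\Sigma(1-\theta)\,v\,\partial_\nu u+\int_Q\theta'\psi\,v+(Bv,\theta\psi)_M.\tag{31}$$

Let $E=\|v\|_V+e^{C_2s}\|Av\|_H$, with $C_2$ large enough. By (21) and (23),

$$\|v\|_{L^2(\Omega\times(2/s,T-2/s))}\le Cs^{-1}E,\qquad\|v\|_{L^2(Q)}\le Cs^{-1/2}E.$$

In the first term of (31), the factor of $v$ is bounded in $L^\infty(0,T;L^2(\Omega))$. The interval $(2/s,T-2/s)$ contributes at most $Cs^{-1}E$. The two remaining intervals contribute at most $Cs^{-1/2}\cdot s^{-1/2}E$.

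In the second term, $\|(1-\theta)\partial_\nu u\|_{L^2(\Sigma)}\le Cs^{-1/2}$, while $\|v\|_{L^2(\Sigma)}\le Cs^{-1/4}E$ by (29). This term is bounded by $Cs^{-3/4}E$.

For the third term, note that $\|\theta'\|_{L^2(0,T)}\le Cs^{1/2}$. By Hardy's inequality, the $L^2$ norm of $\psi(\cdot,t)$ on $\{\rho<s^{-1/2}\}$ is at most $Cs^{-1/2}$. That region therefore contributes at most $Cs^{-1}E$. On $\{\rho\ge s^{-1/2}\}\times(2/s,T-2/s)$, the $L^2$ norm of $v$ is at most $Cs^2e^{-\sqrt s}E$, by (5) and (7). That region also contributes at most $Cs^{-1}E$.

The last term is bounded by $Cs\|Av\|_H$, which completes the proof. $\square$

The next lemma shows that the boundary term of (31) cannot be improved.

**Lemma 5.2.** *Let $u\in C^1([0,T];H^2(\Omega))$ satisfy $\partial_\nu u(\cdot,T)\not\equiv0$. There exist $c_2>0$ and, for $h>0$ small enough, a caloric function $w\in L^2(0,T;H^2(\Omega))$ such that*

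$$(u,w)_V\ge h/4,\qquad\|Aw\|_H\le e^{-c_2/h},$$

*and*

$$\|w\|_V\le Ch^{1/4},\qquad\|w\|_{L^2(0,T;H^2(\Omega))}\le Ch^{-1/4},\qquad\|\partial_\nu w\|_{L^2(\Sigma)}\le C.$$

*Proof.* We choose $G\in C^\infty(\overline\Omega)$ such that $\int_{\partial\Omega}G\,\partial_\nu u(\cdot,T)=1$, and $\chi\in C_c^\infty(-1,1)$ such that $\chi(0)=1$. For $T-h<t<T$, let

$$w_0(x,t)=\frac{t-T+h}h\,G(x)\,\chi\Big(\frac{\rho(x)}{\sqrt h}\Big),\qquad F=(\partial_t-\Delta)w_0.$$

The support of $w_0$ has measure $O(h^{3/2})$. Hence the $L^2$ norm of $w_0$ is $O(h^{3/4})$, and the $L^2$ norms of $F$ and of $\nabla^2w_0$ are $O(h^{-1/4})$.

Let $w_1$ solve $(\partial_t-\Delta)w_1=F$ in $\Omega\times(T-h,T)$, with zero Dirichlet data and $w_1(\cdot,T-h)=0$. We set $w=w_0-w_1$ for $t>T-h$ and $w=0$ for $t\le T-h$. This function is caloric in $Q$.

The energy estimate gives $\|\partial_tw_1\|_{L^2}^2+\|\Delta w_1\|^2_{L^2}\le\|F\|^2_{L^2}$, and $\|w_1\|_{L^2}\le h\|\partial_tw_1\|_{L^2}$. With elliptic regularity, we obtain

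$$\|w\|_{L^2(Q)}\le Ch^{3/4},\qquad\|w\|_{L^2(0,T;H^2(\Omega))}\le Ch^{-1/4}.$$

The bound on $\|w\|_V$ follows by interpolation, and the bound on $\partial_\nu w$ follows from (29) applied to $\nabla w$. By (30) and the choice of $G$,

$$(u,w)_V=\int_\Sigma w\,\partial_\nu u+O(h^{1/2}h^{3/4})=\frac h2+O(h^{5/4}).$$

It remains to estimate $\|Aw\|_H=\|w\|_{L^2(q)}$. For $\Lambda>0$, we multiply the equation for $w_1$ by $e^{2\Lambda\rho}w_1$ and use $|\nabla\rho|\le1$. This yields

$$\frac12\frac d{dt}\|e^{\Lambda\rho}w_1\|^2_{L^2(\Omega)}\le\Lambda^2\|e^{\Lambda\rho}w_1\|^2_{L^2(\Omega)}+\|e^{\Lambda\rho}F\|_{L^2(\Omega)}\|e^{\Lambda\rho}w_1\|_{L^2(\Omega)}.$$

Since $F$ is supported in $\{\rho\le\sqrt h\}$, Gronwall's lemma gives

$$\|e^{\Lambda\rho}w_1(\cdot,t)\|_{L^2(\Omega)}\le C\exp(\Lambda^2h+\Lambda\sqrt h).$$

Let $a_1=\operatorname{dist}(\omega,\partial\Omega)$ and $\Lambda=a_1/(2h)$. For $h$ small, $w_0$ vanishes in $\omega$, so that

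$$\|w\|_{L^2(q)}\le C\exp\Big(-\frac{a_1^2}{4h}+\frac{a_1}{2\sqrt h}\Big).$$

The result follows with $c_2=a_1^2/8$. $\square$

**Theorem 5.2.** *Let $\Omega$ be a bounded $C^2$ domain and let $\omega\Subset\Omega$ be open and non-empty. Let $u\in C^1([0,T];H^2(\Omega))$ be caloric and let $f=u|_q$. For $\delta$ small enough and all data such that $\|f^\delta-f\|_{L^2(q)}\le\delta$,*

$$\|u^\delta-u\|_V\le CL^{-3/4},\qquad\|u^\delta-u\|_{L^2(Q)}\le CL^{-5/4}.\tag{32}$$

*Assume in addition that $\partial_\nu u(\cdot,T)\not\equiv0$ and that $f^\delta=f+\delta f_1$, where $f_1$ does not depend on $\delta$ and $\|f_1\|_{L^2(q)}\le1$. Then, for $\delta$ small enough,*

$$\|u^\delta-u\|_V\ge cL^{-3/4},\qquad\|u^\delta-u\|_{L^2(Q)}\ge cL^{-5/4}.\tag{33}$$

*In (33), the threshold on $\delta$ may depend on $f_1$.*

*Proof.* By (4) and Lemma 5.1,

$$\|v^\delta\|_V^2\le Cs^{-3/4}\|v^\delta\|_V+2e^{Cs}\delta.$$

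We take for $s$ a small multiple of $L$, so that $e^{Cs}\delta\le\delta^{1/2}$. This gives the first estimate of (32). The second follows by inserting the first one in (23).

Let us prove (33). The function $u$ is not zero, so $f\neq0$ by the injectivity of $A$. By Lemma 2.1, the relations (3) hold for $\delta$ small, with $\varepsilon(\delta)\ge c\delta^2$.

Let $w$ be given by Lemma 5.2 with $h=c_2/(2L)$, so that $\|Aw\|_H\le\delta^2$. From (3),

$$|(u^\delta,w)_V|\le\frac{\delta\,\|Aw\|_H}{\varepsilon(\delta)}\le C\delta.$$

For $\delta$ small we thus have $|(v^\delta,w)_V|\ge h/8$. Since $\|w\|_V\le Ch^{1/4}$, we get $\|v^\delta\|_V\ge ch^{3/4}$, which is the first estimate of (33).

Lastly, we apply (30) to $w$ and $v^\delta$, and we use (29), Lemma 5.2 and (32). We obtain

$$\frac h8\le Ch^{-1/4}\|v^\delta\|_{L^2(Q)}+Ch^{3/8}\|v^\delta\|_{L^2(Q)}^{1/2}.$$

One of the two terms on the right is at least $h/16$. In both cases $\|v^\delta\|_{L^2(Q)}\ge ch^{5/4}$. $\square$

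**Remark 5.2.** *Unlike Theorem 5.1, the lower bound (33) concerns this particular regularization. It is not, however, a defect of Morozov's choice of the parameter. Any Tikhonov solution has a residual at most $\|g^\delta\|_H$. If $\varepsilon\ge\delta^n$ for a fixed $n>0$, the same argument with $h=c_2/((n+1)L)$ shows that its error in $V$ is at least $cL^{-3/4}$. This holds for every $u$ as in (33) and every noise of amplitude at most $\delta$.*

**Remark 5.3.** *The upper bounds of Theorems 5.1 and 5.2 use only the inequalities (4). They remain valid for the constrained solutions of [2, section 2.2], which also satisfy $PAu^\delta=Pg^\delta$ for a projector $P$, provided $Pg^\delta=PAu$. Indeed, $u$ then belongs to the closed convex set on which the norm is minimized.*

## Appendix: on the Carleman estimate

The following estimate is due to Fursikov and Imanuvilov [10]. The dependence on the length of the time interval, which is essential in Lemma 3.1, is given in [9, Lemmas 1.2 and 1.3]. We have fixed the second large parameter of [9], reversed the time, and kept only the term of order zero on the left-hand side.

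**Theorem A.1.** *Let $\Omega$ be a bounded connected open set of class $C^2$ and let $\omega\Subset\Omega$ be open and non-empty. There exist $\varphi\in C^2(\overline\Omega)$ and constants $\varphi_0>\max\varphi$ and $C_*>0$, depending only on $\Omega$ and $\omega$, with the following properties. We have $\varphi>0$ in $\Omega$, while $\varphi=0$ and $\nabla\varphi\neq0$ on $\partial\Omega$. Moreover, let $t_1<t_2$ and*

$$\varsigma\ge C_*\big((t_2-t_1)+(t_2-t_1)^2\big),\qquad\Theta(t)=\frac{\varsigma}{(t-t_1)(t_2-t)}.$$

*Then every $y\in C^2(\overline\Omega\times[t_1,t_2])$ which vanishes on $\partial\Omega\times(t_1,t_2)$ satisfies*

$$\int_{t_1}^{t_2}\!\!\int_\Omega\Theta^3e^{-2\Theta(\varphi_0-\varphi)}y^2\le C_*\int_{t_1}^{t_2}\!\!\int_\Omega e^{-2\Theta(\varphi_0-\varphi)}|\partial_ty-\Delta y|^2+C_*\int_{t_1}^{t_2}\!\!\int_\omega\Theta^3e^{-2\Theta(\varphi_0-\varphi)}y^2.$$

## References

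[1] L. Bourgeois, Quantification of the unique continuation property for the heat equation. *Math. Control Relat. Fields* 7 (2017), 347–367.

[2] L. Bourgeois and J. Dardé, The Morozov's principle applied to data assimilation problems. *ESAIM Math. Model. Numer. Anal.* 56 (2022), 2021–2050. Statement numbers refer to the preprint dated June 7, 2022.

[3] E. Burman, G. Delay, A. Ern and L. Oksanen, A stability estimate for data assimilation subject to the heat equation with initial datum. *C. R. Math.* 361 (2023), 1521–1530.

[4] E. Burman and L. Oksanen, Data assimilation for the heat equation using stabilized finite element methods. *Numer. Math.* 139 (2018), 505–528.

[5] J. Cheng and M. Yamamoto, One new strategy for a priori choice of regularizing parameters in Tikhonov's regularization. *Inverse Problems* 16 (2000), L31–L38.

[6] M. Choulli and M. Yamamoto, Logarithmic stability of parabolic Cauchy problems. arXiv:1702.06299.

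[7] J. Dardé and S. Ervedoza, On the cost of observability in small times for the one-dimensional heat equation. *Anal. PDE* 12 (2019), 1455–1488.

[8] L. Escauriaza, G. Seregin and V. Šverák, Backward uniqueness for the heat operator in a half-space. *St. Petersburg Math. J.* 15 (2004), 139–148.

[9] E. Fernández-Cara and S. Guerrero, Global Carleman inequalities for parabolic systems and applications to controllability. *SIAM J. Control Optim.* 45 (2006), 1395–1446.

[10] A. V. Fursikov and O. Yu. Imanuvilov, *Controllability of Evolution Equations*. Lecture Notes Series 34, Seoul National University, 1996.

[11] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*. Pitman, 1985.

[12] B. Hofmann, B. Kaltenbacher, C. Pöschl and O. Scherzer, A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators. *Inverse Problems* 23 (2007), 987–1010.

[13] M. M. Lavrent'ev, V. G. Romanov and S. P. Shishatskii, *Ill-Posed Problems of Mathematical Physics and Analysis*. American Mathematical Society, 1986.

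[14] L. Li and V. Šverák, Backward uniqueness for the heat equation in cones. *Comm. Partial Differential Equations* 37 (2012), 1414–1429.

[15] S. Micu and E. Zuazua, On the lack of null-controllability of the heat equation on the half-line. *Trans. Amer. Math. Soc.* 353 (2001), 1635–1659.

[16] K.-D. Phung, Remarques sur l'observabilité pour l'équation de Laplace. *ESAIM Control Optim. Calc. Var.* 9 (2003), 621–635.

[17] D. V. Widder, *The Heat Equation*. Academic Press, 1975.
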